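# The Exact Order of the Pivot Bound for Random Linear Programs with Few Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear program with $n$ variables and a fixed number $m$ of constraints, Blair bounded the expected number of pivots by a power of $\ln n$. He assumed that the rows of the data are ordered independently at random and that no dominated column enters the basis. We show that the worst case under these assumptions has order exactly $(\ln n)^{m^2}$. The lower bound is attained, with independent entries, by Bland's rule on the undominated columns sorted by cost. The upper bound extends to Dantzig's rule with lexicographic tie-breaking, but it fails for the maximum increase rule with three constraints and discrete data.

## 1. Introduction

Smale [2,3] proved that, for fixed $m$, the self-dual simplex algorithm takes $O((\ln n)^{m^2+m})$ expected pivots under a permutation symmetry of the data. Blair [1] showed that a polylogarithmic bound holds for every rule that avoids dominated columns. His exponent is $m(m+1)\ln(m+1)+m$, and he conjectured that it could be lowered to Smale's. He also observed that two classical rules, largest reduced cost and maximum increase, violate his hypothesis.

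Much smaller bounds are known for particular algorithms on other classes of distributions. Megiddo [4] removed the dependence on $n$ for spherically symmetric data, and [5,6,7] give quadratic bounds for sign-invariant data. These results do not cover Blair's rules or his distributions.

In this note we determine the exponent in Blair's theorem: it is $m^2$. We do so for a larger class of rules, which includes Dantzig's rule and rules that choose among the $r$ best reduced costs, and we find the exact order for every $r$. We also show that the maximum increase rule cannot be added to the class.

For Blair's own class, the upper bound $O((\ln n)^{m^2})$ already follows by combining his counting argument with the estimate of Bentley, Kung, Schkolnick and Thompson [8] and a moment inequality of Devroye [9]. Our main contribution is the matching lower bound. It is surprising that counting bases loses only a constant factor, because a random matrix does not let us choose which columns are present.

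## 2. Statement of the Problem

The programs have the form

$$\max\ cx,\qquad Ax\ge b,\qquad x\ge 0, \tag{2.1}$$

where $A$ is $m$ by $n$ and $b\le 0$ is fixed. Let $A'$ be $A$ with $c$ added as row $0$. Our assumption on the distribution is:

> There are independent uniform permutations $\pi_0,\dots,\pi_m$ of $\{1,\dots,n\}$ such that $a'_{ip}<a'_{iq}$ implies $\pi_i(p)<\pi_i(q)$. (2.2)

When no row contains ties, this is the main hypothesis of [1]. Breaking ties at random shows that it also covers the version with ties given there. In particular, (2.2) holds if the entries are independent and have a common law within each row.

A *version of the simplex algorithm* starts from the surplus basis, exchanges one variable at each pivot, and never repeats a basis. Its expected number of pivots is $P(n)$.

It is convenient to put $M=-A$ and $h=-b$, so that the constraints read $Mx+s=h$. A basis has a price vector $y$ and objective value $z=y\cdot h$. The reduced cost of column $q$ is $c_q-y\cdot M_q$, and that of $s_i$ is $-y_i$. A variable is *improving* if its reduced cost is positive. *Bland's rule* [10] enters the first improving variable in a fixed order. A program is *nondegenerate* if all basic variables are positive at every feasible basis.

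For $\sigma\in\{\pm1\}^m$, column $p$ *$\sigma$-dominates* a different column $q$ if $c_p\ge c_q$ and $\sigma_i a_{ip}\ge\sigma_i a_{iq}$ for all $i$. If the two columns are equal, we also require $p<q$. Ordinary dominance is the case $\sigma=(1,\dots,1)$. A column is *$r$-exposed* if, for some $\sigma$, fewer than $r$ columns $\sigma$-dominate it. A version of the algorithm has *depth $r$* if

> every column that enters the basis is $r$-exposed. (2.3)

Blair's rules have depth 1 and use only ordinary dominance.

## 3. Results and Idea of the Proof

Condition (2.3) admits the usual pricing rules. Rank the columns by decreasing reduced cost. Break ties in favor of the lexicographically larger column of $A$, and then the leftmost one. Put $\sigma_i=1$ if $y_i\ge0$ and $\sigma_i=-1$ otherwise.

A column that $\sigma$-dominates $q$ is ranked ahead of $q$. Indeed, its reduced cost $c_p+y\cdot A_p$ is at least that of $q$, and equality forces $A_p\ge A_q$. So any rule that enters either a surplus variable or one of the first $r$ columns has depth $r$. Thus Dantzig's largest reduced cost rule has depth 1, without any deletion of columns.

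**Theorem 3.1:** Assume (2.2), let $1\le r\le n$, and put $\lambda=\sum_{i=0}^m(\ln(n/r))^i/i!$. Every version of depth $r$ satisfies

$$P(n)\le(1+e\,2^m r\lambda)^m. \tag{3.1}$$

In particular, for fixed $m$, Blair's rules and Dantzig's rule with the above tie-breaking have $P(n)=O((\ln n)^{m^2})$.

For the lower bound we use the following member of Blair's class.

> Delete the dominated columns. Apply Bland's rule with the surplus variables first and the remaining columns in order of increasing $c_q$. (3.2)

**Theorem 3.2:** Fix $m\ge1$ and $b=-(1,2,\dots,m)$. There are $\delta>0$ and $n_0$, depending only on $m$, with the following properties. In each part the entries are independent, with one density for the entries of $c$ and another for those of $A$.

(a) For every $n\ge n_0$ and $1\le r\le n$ there are densities and a version of depth $r$ which, with probability at least $1/3$, takes at least

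$$\delta\, r^m\,(1+\ln(n/r))^{m^2} \tag{3.3}$$

pivots. For $r=1$ the version can be taken to be (3.2).

(b) There is a pair of densities, not depending on $n$, for which (3.2) has $P(n)\ge\frac{\delta}{3}(\ln n)^{m^2}$ for infinitely many $n$.

Since $\lambda\le(1+\ln(n/r))^m$, the two theorems match. For fixed $m$, the worst value of $P(n)$ over all $b$, all distributions satisfying (2.2), and all versions of depth $r$ has the order (3.3), uniformly in $r$.

Two further results mark the limits of these theorems. The *maximum increase rule* chooses the pivot that raises the objective most.

**Theorem 3.3:** Let $m=3$ and $b=-(1,1,0)$. For each large $n$ there are discrete laws, one for each row of $A'$, such that with independent entries the maximum increase rule has $P(n)=\Omega(\sqrt{n/\ln n})$.

**Theorem 3.4:** Fix $m$ and $b<0$. Suppose that $A'$ satisfies (2.2) and has a joint density invariant under permutations of the columns. If the sorting in (3.2) is omitted, so that the undominated columns keep their original order, then $P(n)=O((\ln\ln n)^m)$.

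Theorem 3.4 applies to the distributions of Theorem 3.2. On them, sorting alone raises the count from at most a power of $\ln\ln n$ to $(\ln n)^{m^2}$.

The mechanism of the lower bound can be seen in the program

$$\begin{aligned}\max\quad &x_1+2x_2+100x_3+110x_4+120x_5\\ &x_3+x_4+x_5\le1\\ &x_1+x_2+x_3+3x_4+x_5\le2,\qquad x\ge0.\end{aligned}$$

If we always enter the improving variable of least cost, the entering variables are

$$x_1,\ x_2,\ x_3,\ x_4,\ x_5,\ s_2,\ x_1,\ x_2.$$

The column $x_4$ acts as a reset. It expels $x_2$, and is itself expelled after $x_5$ enters, so the cheap columns are traversed again.

With $m$ levels of cost, this gives a counter with $m$ digits. Such counters are familiar from worst-case constructions [11]; Milatz [12] uses layered columns in a related way for a random pivot rule. Here we must show that the counter survives the presence of many unwanted columns (section 5). We must also show that independent entries supply on the order of $(\ln n)^m$ undominated values for every digit (section 6).

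## 4. The Number of Exposed Columns in a Random Matrix

Let $U$ be the number of $r$-exposed columns.

**Lemma 4.1:** Take $k\le n$ independent uniform points of $[0,1]^{m+1}$. The probability that a given one is dominated by fewer than $r$ of the others is at most $r\lambda/k$.

**Proof:** We may assume $k>r$. Conditional on the given point, the number of points dominating it is binomial with parameters $k-1$ and $V$, where $V$ is a product of $m+1$ independent uniform variables. The distribution function of $V$ is

$$F(v)=v\sum_{i=0}^m\frac{(\ln(1/v))^i}{i!}. \tag{4.1}$$

Its derivative $(\ln(1/v))^m/m!$ is decreasing, so $F$ is concave. Let $W$ be the $r$-th smallest of $k-1$ further uniform variables. The probability in question is

$$\operatorname{prob}\{V<W\}=E\,F(W)\le F(r/k)\le r\lambda/k.$$

QED

The next proof uses splitting into independent blocks, in the spirit of [9].

**Lemma 4.2:** Under (2.2), $E\binom Uk\le(e\,2^m r\lambda)^k$ for all $k\ge0$.

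**Proof:** We first replace each entry $a'_{iq}$ by its rank $\pi_i(q)$. This cannot decrease $U$. To see this, consider a maximal group of equal columns, and let $D_\sigma$ columns outside it $\sigma$-dominate its members. The $l$-th member from the left has exactly $D_\sigma+l-1$ $\sigma$-dominators. In the rank matrix, the member with the $l$-th largest $\pi_0$ has at most that many.

The rank matrix has the same order pattern, in distribution, as a matrix of independent uniform entries. We may therefore assume that $A'$ is such a matrix.

For $1\le k\le n$, split the columns into residue classes modulo $k$. The class of column $i\le k$ has $n_i\ge(n-i+1)/k$ members. If columns $1,\dots,k$ are all $r$-exposed, then each is $r$-exposed within its own class, and these $k$ events are independent. Lemma 4.1, applied to each of the $2^m$ sign vectors, gives

$$E\binom Uk\le\binom nk\prod_{i=1}^k\frac{2^m r\lambda}{n_i}\le\frac{k^k}{k!}(2^m r\lambda)^k\le(e\,2^m r\lambda)^k.$$

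The other values of $k$ are trivial. QED

**Proof of Theorem 3.1:** The bases visited are distinct, and they consist of exposed columns and surplus variables. Their number is at most $\binom{U+m}{m}=\sum_k\binom mk\binom Uk$. Now apply Lemma 4.2. QED

## 5. Programs with Long Runs

We begin with a standard property of Bland's rule.

**Lemma 5.1:** On a nondegenerate program, a variable $p$ entered by Bland's rule stays basic for as long as only variables preceding $p$ enter.

**Proof:** Let $p$ enter at the basis $B$. No variable in $B$ or preceding $p$ is improving there. Hence no feasible solution supported on those variables is better than $B$. All later bases are strictly better, so they must contain $p$. QED

For the rest of this section let

$$h=(1,2,\dots,m),\qquad K=8m^2,\qquad 0<\varepsilon\le\frac1{10K},\qquad\eta=\varepsilon^{m+1}.$$

**Definition 5.2:** A nondegenerate program is *layered* if the following hold.

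(i) Each entry of $M$ is *small* (in $[\eta/2,\eta]$), *medium* (in $[1,1+\eta]$), or *large* (at least $K$).

(ii) Each column $q$ has a *level* $j\in\{1,\dots,m+1\}$. If $j\le m$ then $\varepsilon^j\le c_q\le2\varepsilon^j$. If $j=m+1$ then $0<c_q\le\eta^2$.

(iii) A column of level $j\le m$ has fewer than $j$ small entries.

(iv) The costs of two columns of the same level $j\le m$ differ by at least $10K\varepsilon^{j+1}$.

A column of level $j\le m$ is *pure* if its first $j-1$ entries are small and the others are medium. For $j<m$, a *reset* of level $j$ has the same pattern, except that entry $j+1$ lies in $[K,2K]$.

Write $p^-$ for the most expensive pure column that has the same level as $p$ and is cheaper than $p$. A pure column $p$ of level $j$ is *marked* if $p^-$ exists and, when $j<m$, some reset of level $j$ has cost between those of $p^-$ and $p$. Surplus variables count as cheaper than all columns.

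We record some estimates. In any feasible solution, the first constraint shows that level $m+1$ contributes at most $2\eta$ to the objective. Every other column has an entry at least 1, so those variables sum to at most $\sum h_i\le m^2$. Hence $z\le2\varepsilon m^2+2\eta\le1$.

At a feasible basis with $y\ge0$, put $Y_i=y_i+\dots+y_m$ and $Y_{m+1}=0$. Then $z=\sum_iY_i$, so $Y_1\le1$. It follows that

$$Y_i\le y\cdot M_q\le Y_i+\eta\qquad\text{for every pure column }q\text{ of level }i. \tag{5.1}$$

**Lemma 5.3:** In a layered program, let $j\le m$, let $p_1,\dots,p_{j-1}$ be pure columns of levels $1,\dots,j-1$, and let $p$ be a marked column of level $j$. Let $B$ be a feasible basis containing $p_1,\dots,p_{j-1}$ at which no variable cheaper than $p$ is improving. Suppose that every other member of $B$ is either cheaper than $p$, or (if $j>1$) of level $j-1$ and cheaper than $p_{j-1}$. Then:

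(a) every other member of $B$ is cheaper than $p$;

(b) $p$ is improving at $B$;

(c) if $j<m$, then $B$ contains no column of level $j+1$.

**Proof:** No surplus variable is improving, so $y\ge0$. By (5.1),

$$c_{p_i}-\eta\le Y_i\le c_{p_i}\quad(i<j),\qquad\qquad Y_j\ge c_{p^-}-\eta. \tag{5.2}$$

Consequently

$$y_i\ge\varepsilon^i-\eta-2\varepsilon^{i+1}>2\varepsilon^{i+1} \tag{5.3}$$

for $i\le j-2$.

(a) Let $q$ have level $j-1$ and be cheaper than $p_{j-1}$. If $q$ has a non-small entry in a row $i\le j-2$, then (5.3) gives $y\cdot M_q>2\varepsilon^{j-1}\ge c_q$. Otherwise, by (iii), its entries in rows $j-1,\dots,m$ are all at least 1. Then (iv) gives $y\cdot M_q\ge Y_{j-1}\ge c_{p_{j-1}}-\eta>c_q$. In both cases $q$ is nonbasic.

(b) Put $d_i=c_{p_i}$ for $i<j$, and $d_i=0$ for $i>j$. Let $d_j$ be the largest cost of a basic pure column of level $j$, or $0$ if there is none. By (a), $d_j\le c_{p^-}$. Define a nonnegative vector $u$ by

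$$u_i=d_i-d_{i+1}+2\varepsilon^j/K\qquad(1\le i\le m).$$

We claim that $u\cdot M_q\ge c_q$ for every basic column $q$ of level at most $m$. By (a), one of the following cases applies.

- The column is pure of level $i\le j$. Then $u\cdot M_q\ge d_i\ge c_q$.
- It has level $j$ and a non-small entry in a row $i<j$. Then $u\cdot M_q\ge\varepsilon^i-2\varepsilon^{i+1}\ge2\varepsilon^j$.
- It has level $j$, is small in all rows $i<j$, and is not pure. By (iii) it has a large entry, so $u\cdot M_q\ge2\varepsilon^j$.
- Its level exceeds $j$. It has a non-small entry, so $u\cdot M_q\ge2\varepsilon^j/K\ge2\varepsilon^{j+1}$.

The claim follows. Allowing $2\eta$ for level $m+1$, we get

$$\sum_iY_i=z\le u\cdot h+2\eta\le d_1+\dots+d_j+\varepsilon^j/4+2\eta.$$

Together with (5.2), this yields

$$c_{p^-}+Y_{j+1}\le d_j+\varepsilon^j/4+(m+2)\eta\le d_j+\varepsilon^j/2. \tag{5.4}$$

Since $c_{p^-}\ge\varepsilon^j$, we have $d_j>0$. So a pure column of level $j$ is basic, and (5.1) gives $Y_j\le d_j\le c_{p^-}$. By (5.1) and (iv), $y\cdot M_p\le c_{p^-}+\eta<c_p$.

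(c) We show that $y_i>2\varepsilon^{i+1}$ for $i\le j$, and that $y_{j+1}>2\varepsilon^{j+1}$.

Since $Y_j\le2\varepsilon^j$, (5.3) now holds for all $i<j$. By (5.4), $Y_{j+1}\le\varepsilon^j/2$, so $y_j\ge\varepsilon^j/2-\eta>2\varepsilon^{j+1}$. Finally, let $R$ be a reset with cost between those of $p^-$ and $p$. It is not improving, so

$$c_{p^-}+10K\varepsilon^{j+1}\le c_R\le y\cdot M_R\le c_{p^-}+\eta+2Ky_{j+1}.$$

Thus $y_{j+1}>2\varepsilon^{j+1}$.

A column $q$ of level $j+1$ has a non-small entry in one of the first $j+1$ rows. Hence $y\cdot M_q>2\varepsilon^{j+1}\ge c_q$, and $q$ is nonbasic. QED

**Lemma 5.4:** Suppose a layered program has $N_j$ marked columns of level $j$. Then Bland's rule, with the variables in order of increasing cost, takes at least $N_1N_2\cdots N_m$ pivots.

**Proof:** The program is bounded, so the run ends at an optimal basis. Choose a marked column $p_j$ from each level $j\le m$. We show that the run visits the basis $\{p_1,\dots,p_m\}$.

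Let $B_1$ be the first basis at which no variable cheaper than $p_1$ is improving. For $j>1$, let $B_j$ be the first basis after $B_{j-1}$ at which no variable cheaper than $p_j$ is improving. We prove by induction that $B_j$ satisfies the hypotheses of Lemma 5.3 with $p=p_j$. Part (b) then shows that $p_j$ enters at $B_j$.

All members of $B_1$ are cheaper than $p_1$, which settles $j=1$. Let $j>1$. After $p_{j-1}$ enters and before $B_j$ is reached, only variables cheaper than $p_j$ enter. By Lemma 5.1 and the induction, $B_j$ contains $p_1,\dots,p_{j-1}$.

Any other member of $B_j$ either entered during this stretch or belonged to $B_{j-1}$. In the second case, parts (a) and (c) for $B_{j-1}$ show that it is cheaper than $p_{j-1}$ and is not of level $j$. So it has level $j-1$ or is cheaper than $p_j$. This completes the induction.

When $p_m$ enters, Lemma 5.1 shows that the basis becomes $\{p_1,\dots,p_m\}$. Different choices give different bases, and none of them is the initial one. QED

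## 6. Long Runs from Independent Entries

Put $L=\ln(n/r)$. Until further notice, assume that $L$ exceeds a sufficiently large constant depending on $m$. Set

$$t=\frac{L}{m+1},\qquad w=\frac{t}{6m},\qquad\theta_j=L+\frac t4-jt\quad(0\le j\le m),\qquad\varepsilon=n^{-5},$$

with $K$ and $\eta$ as in section 5.

Generate each column from independent standard exponential variables $X=(X_0,\dots,X_m)$. Its cost is $f(X_0)$, and its entry in row $i$ of $M$ is $g(X_i)$. Here $f$ and $g$ are positive and piecewise smooth with nonzero derivative, $f$ is increasing, and $g$ is decreasing. We require:

- $f\le\eta^2$ on $[0,\theta_m)$;
- $f$ maps $[\theta_j,\theta_{j-1})$ affinely onto $[\varepsilon^j,2\varepsilon^j)$, for $1\le j\le m$;
- $g\ge K$ on $[0,w)$, and $K\le g\le2K$ on $[w,2w)$;
- $1\le g\le1+\eta$ on $[2w,t)$, and $\eta/2\le g\le\eta$ on $[t,\theta_0)$.

The entries then have densities, and dominance of columns is the coordinatewise order of the vectors $X$. The program is almost surely nondegenerate. Indeed, $h$ has no zero entry, so each determinant in Cramer's rule is a nonzero polynomial in the entries of $M$.

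Write $|X|=X_0+\dots+X_m$. Call a column *kept* if it has fewer than $r$ dominators and $|X|<\theta_0$.

**Lemma 6.1:** With probability at least $1-1/n$, the kept columns form a layered program.

**Proof:** Conditions (i) and (ii) follow from the choice of $f$ and $g$. A column of level $j\le m$ with $j$ small entries would have $|X|\ge\theta_j+jt=\theta_0$, which proves (iii).

The absolute difference of two independent standard exponential variables is again standard exponential. So, with probability at least $1-1/n$, any two of the $n$ values $X_0$ differ by at least $n^{-3}$. Costs within level $j$ then differ by at least $\varepsilon^jn^{-3}/t\ge10K\varepsilon^{j+1}$. QED

Put

$$\kappa=\ln(24m),\qquad J=\left\lfloor\frac{r\,t\,w^{m-1}}{8\kappa e^{\kappa+1}}\right\rfloor.$$

Then $J$ is at least a positive constant, depending only on $m$, times $rL^m$.

**Lemma 6.2:** With probability at least $1/2$, the program formed by the kept columns has at least $J/2-1$ marked columns in each of the levels $1,\dots,m$.

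**Proof:** For each $j\le m$, divide $[\theta_j,\theta_j+t/4)$ into $2J$ equal intervals, numbered from the left. Define a region $Q_{j,l}$ by the following conditions:

- $X_0$ lies in the $l$-th interval;
- $X_i\in[t,t+w)$ for $1\le i<j$;
- $X_i\in[2w,3w)$ for $i>j$, except that $X_{j+1}\in[w,2w)$ when $l$ is odd and $j<m$;
- $L+\kappa\le|X|<L+\kappa+1$.

These conditions force

$$3w=t/2-3(m-1)w\le X_j<3t/4+\kappa+1\le t,$$

and also $|X|<\theta_0$. So entry $j$ is medium. A column in $Q_{j,l}$ is therefore a reset of level $j$ if $l$ is odd and $j<m$, and is pure of level $j$ otherwise.

Each region has volume $tw^{m-1}/(8J)$, and the density of $X$ on it is at least $(r/n)e^{-\kappa-1}$. Its probability $\rho$ thus satisfies $n\rho\ge\kappa$. Also $\rho\le1/2$, because $X_0\ge1$ on the region.

A given region contains no column with probability at most $e^{-\kappa}$. If it contains one, condition on the index and the vector $X$ of the leftmost such column. Each other column dominates it with conditional probability at most

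$$\frac{e^{-|X|}}{1-\rho}\le\frac{2e^{-\kappa}r}{n}.$$

By Markov's inequality, it has $r$ or more dominators with probability at most $2e^{-\kappa}$. So the region lacks a kept column with probability at most $3e^{-\kappa}=1/(8m)$.

There are $2mJ$ regions, so the expected number lacking a kept column is at most $J/4$. With probability at least $1/2$, fewer than $J/2$ lack one. In that event, for each $j$, at least $J/2$ of the pairs $(Q_{j,2l-1},Q_{j,2l})$ have kept columns in both regions.

Every such pair except the first yields a marked column. For $j<m$, take the cheapest kept pure column of level $j$ that is more expensive than the pair's reset. For $j=m$, take either column of the pair. The value $X_0$ of the marked column lies in the pair's two intervals, so different pairs yield different columns. QED

**Proof of Theorem 3.2:** (a) Delete the columns with at least $r$ dominators. Apply Bland's rule with the surplus variables first, then the kept columns in order of cost, then the remaining columns. This version has depth $r$. It solves the full program, because at termination $y\ge0$, and every deleted column is dominated by one that was not deleted.

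Its run begins with the complete run on the kept columns. By Lemmas 5.4, 6.1 and 6.2, it takes at least $(J/2-1)^m$ pivots with probability at least $1/2-1/n$. This gives (3.3) whenever $n/r\ge C$, for a suitable constant $C=C(m)$.

If $n/r<C$, use the construction for $r'=\lfloor n/C\rfloor$. A version of depth $r'$ also has depth $r$, and $r'\ge n/(2C)$ for $n\ge C$. So (3.3) holds with a smaller $\delta$.

Now let $r=1$. By (4.1), the probability that some column has $|X|\ge\theta_0$ is at most

$$nF(e^{-\theta_0})=O(L^me^{-t/4})=o(1).$$

Outside this event every undominated column is kept, and the version just described is (3.2).

(b) Multiplying $c$ and $A$ by positive constants does not change the bases visited by (3.2). Our requirements on $f$ and $g$ concern only $[0,\theta_0)$, and on $[0,w)$ they say only that $f\le\eta^2$ and $g\ge K$.

Take $r=1$ and $n_1<n_2<\cdots$ growing so fast that $w(n_{k+1})>\theta_0(n_k)$. Suppose that $f$ and $g$ have been defined on $[0,\theta_0(n_k))$. There $f$ is bounded and $g$ is bounded away from zero. Choose $\alpha,\beta>0$ with $\alpha f\le\eta(n_{k+1})^2/2$ and $\beta g\ge3K$ on that interval. Extend $f$ and $g$ so that $\alpha f$ and $\beta g$ meet the requirements for $n_{k+1}$.

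Continuing in this way, we obtain fixed functions $f$ and $g$ for which the proof of (a) applies at every $n_k$. QED

## 7. Two Other Rules

**Proof of Theorem 3.3:** Let $c=(1,\dots,1)$ and $N=\lfloor\frac12\sqrt{n/\ln n}\rfloor$. We will choose $\omega>0$ small in terms of $N$, and then $T$ large. Put

$$\alpha_0=1+\omega/2,\quad u_0=-\frac{\omega}{2+\omega},\qquad\alpha_l=1/l,\quad u_l=(-4)^{l-1}\omega\quad(1\le l\le N).$$

Let $\beta_l=(1+u_l)\alpha_l$ and $Z_l=(\alpha_l,\beta_l)$. Thus $Z_0=(1+\omega/2,\,1)$ and $Z_1=(1,\,1+\omega)$.

Entries in row 1 of $M$ take the values $\alpha_l$, and entries in row 2 take the values $\beta_l$. In both rows the indices $0$ and $1$ have probability $1/4$ each, and the other indices are equally likely. An entry in row 3 equals $0$ or $-T$ with probability $1/n$ each, and equals $1$ otherwise.

With probability tending to $e^{-2}4^{-4}$, all of the following hold:

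- exactly one column $p$ has third entry $0$, and it begins with $Z_0$;
- exactly one column $q$ has third entry $-T$, and it begins with $Z_1$;
- each of $Z_2,\dots,Z_N$ begins some column.

The last condition fails, given the others, with probability at most $N\exp(-(n-2)/(4N^2))=o(1)$. Assume all three, and call the columns other than $p$ and $q$ *ordinary*.

Since $h_3=0$, ordinary columns give no increase while $x_q=0$. The first pivot therefore enters $p$, which gives a larger increase than $q$. The second enters $q$ and reaches the basis $\{p,q,s_3\}$.

From then on the objective exceeds the best value attainable with $x_q=0$, so $q$ stays basic. We can eliminate it using

$$x_q=\Big(s_3+\sum_{k\text{ ordinary}}x_k\Big)\Big/T.$$

The rest of the run is a run on a program with two rows, in which $s_3/T$ has column $Z_1$ and cost 1. As $T\to\infty$, this program converges to the one given by the first two rows of $M$, with unit costs.

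The increase from each entering variable is continuous in the data at a nondegenerate basis of this bounded program. It therefore suffices to prove the following for the limit program. For $1\le k<N$, entering $Z_{k+1}$ at the basis $\{Z_{k-1},Z_k\}$ gives a strictly larger increase than entering any other type of column or a surplus variable, and it leads to $\{Z_k,Z_{k+1}\}$.

The pair $\{Z_i,Z_l\}$ is a feasible basis exactly when $u_iu_l<0$. It is then nondegenerate, with value

$$\frac1{\alpha_i}+\Big(\frac1{\alpha_l}-\frac1{\alpha_i}\Big)\frac{|u_i|}{|u_i|+|u_l|}.$$

The current value is at most $k$. Entering $Z_{k+1}$ expels $Z_{k-1}$ and gives the value $k+1/5$. The other choices are as follows.

- Enter $Z_l$ with $l\ge k+2$. The new value is at most $k+\max_{d\ge2}d/(1+4^d)=k+2/17$. If $Z_0$ is retained, use $1/\alpha_0<1$ and $|u_0|<\omega$.
- Enter $Z_l$ with $l\le k$, or $(\alpha_i,\beta_l)$ with $i,l\le1$. Every column in use has first entry at least $1/k$, so the value is at most $k$.
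- Enter a surplus variable or any other column. Its two entries differ by an amount bounded away from zero as $\omega\to0$. Subtracting the two equations shows that the entering variable has value $O(\omega)$. The objective is then at most $k+O(\omega)$.

For small $\omega$ this proves the assertion, and the run has at least $N+1$ pivots. QED

The last proof applies Seidel's backwards analysis [13], as in the related algorithm of [14], to the recursive structure of Bland's rule described in [15].

**Proof of Theorem 3.4:** Almost surely the program is nondegenerate and no nonbasic reduced cost vanishes. Condition on the unordered set of columns. The $N$ undominated ones then appear in a uniformly random order $q_1,\dots,q_N$.

Let $G_k$ consist of the surplus variables and $q_1,\dots,q_k$. For a set $S\supseteq G_0$ of variables whose program is bounded, let $\operatorname{opt}(S)$ be its unique optimal basis. Put $C_0=G_0$. A *chain* is a sequence $(k_1,S_1),\dots,(k_d,S_d)$ with $k_1>\dots>k_d$ such that, for each $i$:

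- $S_i\subseteq C_{i-1}$;
- $q_{k_i}$ is improving at $B_i=\operatorname{opt}(G_{k_i-1}\cup S_i)$;
- entering $q_{k_i}$ at $B_i$ produces a basis, which we call $C_i$.

Stop the run just after some pivot that enters a column. List the pivots whose entering column has a larger index than every column entered later in this stretch. Say they enter $q_{k_1},\dots,q_{k_d}$ and lead from $B_i$ to $C_i$. By Lemma 5.1 all these columns are basic at the end, so $d\le m$.

Between $C_{i-1}$ and $B_i$, only members of $G_{k_i}$ enter. Hence $B_i=\operatorname{opt}(G_{k_i-1}\cup S_i)$ with $S_i=B_i\cap C_{i-1}$. We have obtained a chain, and it determines the pivot at which we stopped.

The chains with last index $k_d$ are determined by $q_{k_d},\dots,q_N$. Condition on these columns, and fix such a chain, an index $k<k_d$, and a set $S\subseteq C_d$. Condition also on $G_k$, so that $q_k$ is uniform among $k$ columns.

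If $(k,S)$ extends the chain, then deleting $q_k$ from $G_k\cup S$ lowers the optimal value, which may be infinite. At most $m+1$ columns have this property, since any such column lies in the support of a fixed optimal basic solution or improving extreme ray. So the extension occurs with probability at most $(m+1)/k$.

Each chain, including the empty one, thus has at most $2^m(m+1)(1+\ln N)$ extensions in conditional expectation. The expected number of chains of length at most $m$ is $O((1+\ln N)^m)$.

A stretch of pivots that enter only surplus variables stays within a set of $2m$ variables, so it has length at most $4^m$. Therefore $P(n)=O(E(m+\ln N)^m)$. The function $(m+\ln x)^m$ is concave for $x\ge1$, and $EN\le(1+\ln n)^m$ by Lemma 4.1. Jensen's inequality finishes the proof. QED

## 8. Concluding Remarks

Theorem 3.1 uses neither the value of $b$ nor the feasibility of the bases visited. It therefore allows a random right-hand side and any device that prevents cycling. Rescaling the rows extends Theorem 3.2 to every $b<0$, at the price of a different density in each row.

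Theorem 3.2 shows that the order in Theorem 3.1 cannot be improved for the class as a whole. It does not give a lower bound for Dantzig's rule or for the self-dual algorithm, and either may be much faster. We have also not determined the best leading constant, or whether one pair of densities makes (3.2) slow for all large $n$.
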